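# Euler discretization of control-affine Mayer problems: a short proof of first-order convergence under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Alt, Felgenhauer and Seydenschwanz on Mayer problems with control-affine dynamics, free terminal state and bounded controls. It states that, for sufficiently smooth data and under second-order conditions, the minimizers of the Euler discretization in a neighbourhood of the reference solution converge with order 1. The proof compares cost values, using the fact that the discretization error of the cost depends on the control with a Lipschitz constant of the order of the mesh size. It needs neither the discrete minimum principle nor a preliminary convergence result. For data with Lipschitz continuous first derivatives, the same argument shows that local growth of the cost of order $\kappa\ge2$ in $L^1$ implies convergence of order $1/(\kappa-1)$.

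**Keywords** Optimal control · Bang-bang control · Euler discretization · Error estimates · Growth condition

**Mathematics Subject Classification** 49J15 · 49M25

## 1 Introduction

Optimal controls of systems which are affine in the control typically jump between extreme values. Euler's method is a common way to locate these jumps, so one wants to know how far a discrete minimizer can be from the exact one. The classical error analysis (see e.g. Dontchev and Hager [7]) does not apply, because it requires coercivity of the second variation in the control.

For linear systems with bang-bang solutions, error estimates are due to Veliov [13] and Alt et al. [1,3], among others. In these papers coercivity is replaced by conditions on the switching function (compare Felgenhauer [8]). Alt, Felgenhauer and Seydenschwanz [2] treat nonlinear systems. They obtain order $1/\kappa$ if the cost grows with order $\kappa$, and their main result, [2, Theorem 4], gives order 1 under second-order conditions. Its proof starts from estimates of order $1/2$, which make the constraints localizing the discrete problem inactive. It then combines the discrete minimum principle with two expansions of the Lagrangian and with lower bounds for its second derivative at neighbouring points.

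Osmolovskii and Veliov [12] obtain error estimates for Euler's method from strong metric subregularity of the optimality system (see also Domínguez Corella et al. [5]). Domínguez Corella and Veliov [6] give a brief proof of subregularity from a growth assumption on the derivative of the cost. To reach the theorem of [2] along this route, one must first derive subregularity from the second-order conditions. One must then show separately that the discrete minimizers converge, pass to their optimality system, and estimate its residuals.

The proof in the present paper needs none of these steps. Let $J(u)$ be the cost of a control $u$ and $J_N(u)$ its Euler approximation with mesh size $h$. Since the system is affine in the control, $J_N$ extends to measurable controls so that it depends only on their means over the mesh intervals. The optimal control $u^*$ itself therefore competes with the discrete minimizer $u_h^*$, i.e., $J_N(u_h^*)\le J_N(u^*)$. If $J$ grows quadratically, we obtain

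$$\alpha\|u_h^*-u^*\|_1^2\le J(u_h^*)-J(u^*)\le (J-J_N)(u_h^*)-(J-J_N)(u^*)\le ch\,\|u_h^*-u^*\|_1 .$$

The last inequality is a Gronwall estimate (Lemma 4), and the first follows from the second-order conditions by one Taylor expansion (Theorem 3). This proves [2, Theorem 4] in full, without its hypothesis that $u^*$ has bounded variation. It also improves the order $1/\kappa$ to $1/(\kappa-1)$ for $\kappa\ge2$.

The ingredients have predecessors. Combining a growth condition with a Lipschitz bound for the difference of two objectives is standard in perturbation theory (Bonnans and Shapiro [4, Proposition 4.32]). Discretizing the state but not the control is the idea of variational discretization (Hinze [10]), and schemes built on integrals of the control are well known for affine systems (see e.g. Grüne and Kloeden [9]). For semilinear elliptic problems, Jork [11] derives finite element estimates with the exponent $1/(\kappa-1)$ from growth conditions. Sufficiency of the second-order condition (5.4) below is due to Osmolovskii and Veliov [12]. Our contribution is to show that Lemmas 2 and 4 reduce the theorem of [2] to the chain of inequalities above.

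Throughout, $I=[t_0,t_f]$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. For vector functions on $I$ which are integrable, continuous, or absolutely continuous, respectively, we use the norms of [2],

$$\|u\|_1=\sum_i\int_I|u_i(t)|\,\mathrm dt,\qquad \|x\|_\infty=\max_i\max_{t\in I}|x_i(t)|,\qquad \|x\|_{1,1}=|x(t_0)|+\|\dot x\|_1 .$$

Both $|x(t)|$ and $\|x\|_\infty$ are at most $\|x\|_{1,1}$. The control problem is

$$\text{(OC)}\qquad\begin{aligned}&\min f(x(t_f))\\ &\text{s.t. }\ \dot x(t)=g(x(t),u(t),t),\quad u(t)\in U\quad\text{a.e. on } I,\qquad x(t_0)=a,\end{aligned}$$

with $x(t)\in\mathbb R^n$ and

$$g(x,u,t)=g^{(1)}(x,t)+g^{(2)}(x,t)u.\tag{1.1}$$

The set $U\subset\mathbb R^m$ is nonempty, compact and convex. In [2] it is a box.

Section 2 contains the basic assumptions, and Sect. 3 describes the Euler scheme and its extension to measurable controls. In Sect. 4 we derive error estimates from a growth condition, and in Sect. 5 we deduce the main theorem. Section 6 gives an example.

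## 2 Basic results

Let $\mathscr U$ be the set of measurable functions $u\colon I\to U$, and $\mathscr F$ the set of feasible pairs of (OC). We fix $(x^*,u^*)\in\mathscr F$, a number $\bar\varepsilon>0$, and an open convex set $\mathscr B\subset\mathbb R^n$ containing the cubes $x^*(t)+\,]-\bar\varepsilon,\bar\varepsilon[^n$, $t\in I$. The following assumption is in force throughout:

**(2.1)** The functions $f$, $g^{(1)}$, $g^{(2)}$ are differentiable w.r.t. $x$. They and their first derivatives w.r.t. $x$ are Lipschitz continuous on $\mathscr B$, resp. $\mathscr B\times I$.

In particular, $x^*$ is Lipschitz continuous. We fix an arbitrary $r\in\,]0,\bar\varepsilon[$. Apart from smoothness, the hypotheses and conclusions of our theorems involve the data only at points with $x-x^*(t)\in[-r,r]^n$, so we may modify the data elsewhere. Choose a smooth function $\chi$ with compact support in $]-\bar\varepsilon,\bar\varepsilon[^n$ which equals 1 near $[-r,r]^n$. Multiply $f$ by $\chi(x-x^*(t_f))$ and $g^{(1)},g^{(2)}$ by $\chi(x-x^*(t))$, and extend the products by zero. Then we have:

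**(2.2)** The functions $f$, $f_x$ are bounded and Lipschitz continuous on $\mathbb R^n$, and so are $g$, $g_x$, $g_u$ on $\mathbb R^n\times U\times I$.

Now each $u\in\mathscr U$ has a unique state $x_u$ on $I$, and these states have a common Lipschitz constant. We put $J(u)=f(x_u(t_f))$. The letter $c$ denotes positive constants which may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on $t$, on the mesh, or on the control $u$ under consideration.

We use Gronwall's inequality in the following form.

**Lemma 1** *Let $w\colon I\to\mathbb R^n$ be absolutely continuous, $b\ge0$ integrable, and $L\ge0$. If*

$$|\dot w(t)|\le L\max_{t_0\le s\le t}|w(s)|+b(t)\quad\text{a.e. on } I,$$

*then $\|w\|_{1,1}\le c\,(|w(t_0)|+\|b\|_1)$, where $c$ depends only on $L$, $n$ and $I$. If the maximum is taken over $t\le s\le t_f$ instead, the estimate holds with $|w(t_f)|$ in place of $|w(t_0)|$.*

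*Proof* The function $\psi(t)=|w(t_0)|+\int_{t_0}^t|\dot w(s)|\,\mathrm ds$ satisfies $\dot\psi\le L\psi+b$. Hence $\psi(t_f)\le e^{L(t_f-t_0)}(|w(t_0)|+\|b\|_1)$, and $\|w\|_{1,1}\le\sqrt n\,\psi(t_f)$. For the second assertion reverse time and use $|w(t_0)|\le|w(t_f)|+\|\dot w\|_1$. □

Since $|\dot x_u-\dot x^*|\le c|x_u-x^*|+c|u-u^*|$, Lemma 1 gives

$$\|x_u-x^*\|_{1,1}\le c\,\|u-u^*\|_1\qquad\text{for all } u\in\mathscr U.\tag{2.3}$$

We write $A(t)=g_x(x^*(t),u^*(t),t)$ and $B(t)=g^{(2)}(x^*(t),t)$. The *adjoint function* $\lambda^*$ is the Lipschitz continuous solution of

$$-\dot\lambda^*(t)=A(t)^{\mathsf T}\lambda^*(t),\qquad\lambda^*(t_f)=f_x(x^*(t_f))^{\mathsf T},\tag{2.4}$$

and $\sigma^*=B^{\mathsf T}\lambda^*$ is the *switching function*.

## 3 Euler approximation

For $N\in\mathbb N$ put $h=(t_f-t_0)/N$ and $t_j=t_0+jh$. Let $\mathscr U_N$ consist of the controls in $\mathscr U$ which are constant on each interval $[t_j,t_{j+1}[$. Discrete states and adjoints are continuous functions which are affine on these intervals. For $0<\rho<r$ we consider the localized discrete problem of [2],

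$$(\mathrm{OC})_{N,\rho}\qquad\begin{aligned}&\min f(x_h(t_f))\\ &\text{s.t. }\ x_h(t_{j+1})=x_h(t_j)+h\,g(x_h(t_j),u_h(t_j),t_j),\quad j=0,\dots,N-1,\\ &\phantom{\text{s.t. }}\ x_h(t_0)=a,\quad u_h\in\mathscr U_N,\quad \|x_h-x^*\|_\infty\le\rho,\quad\|u_h-u^*\|_1\le\rho .\end{aligned}$$

The adjoint function $\lambda_h^*$ associated with a solution $(x_h^*,u_h^*)$ is defined by

$$-\frac{\lambda_h^*(t_{j+1})-\lambda_h^*(t_j)}h=g_x(x_h^*(t_j),u_h^*(t_j),t_j)^{\mathsf T}\lambda_h^*(t_{j+1}),\qquad\lambda_h^*(t_f)=f_x(x_h^*(t_f))^{\mathsf T}.\tag{3.1}$$

We now extend the scheme to all $u\in\mathscr U$. Let $\tau(t)=t_j$ for $t\in[t_j,t_{j+1}[$, and define $y_u$, one interval after another, by

$$\dot y_u(t)=g\big(y_u(\tau(t)),u(t),\tau(t)\big),\qquad y_u(t_0)=a.\tag{3.2}$$

We put $J_N(u)=f(y_u(t_f))$. For $u\in\mathscr U_N$, the function $y_u$ is the discrete state and $J_N(u)$ is the discrete cost. Finally, let $P_Nu$ be the function which equals the mean value of $u$ on each mesh interval. Since $U$ is closed and convex, $P_N$ maps $\mathscr U$ into $\mathscr U_N$.

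**Lemma 2** *Let (2.1) hold. Then for all $N$ and all $u\in\mathscr U$ we have $J_N(P_Nu)=J_N(u)$ and*

$$\|x_u-y_u\|_{1,1}\le ch,\qquad |x_u(t)-y_u(\tau(t))|\le ch\quad\text{for } t\in[t_0,t_f[.\tag{3.3}$$

*Proof* By (1.1), integration of (3.2) gives

$$y_u(t_{j+1})=y_u(t_j)+h\,g\big(y_u(t_j),(P_Nu)(t_j),t_j\big).$$

Hence $y_u$ and $y_{P_Nu}$ agree at all grid points, which proves the first assertion. Let $e=x_u-y_u$. As the states are uniformly Lipschitz, $|x_u(t)-y_u(\tau(t))|\le|e(\tau(t))|+ch$. By (2.2) it follows that $|\dot e(t)|\le c|e(\tau(t))|+ch$. Lemma 1 yields $\|e\|_{1,1}\le ch$, and both estimates follow. □

## 4 Error estimates for local minimizers

We begin with the existence of discrete solutions and their comparison with $u^*$.

**Lemma 3** *Let (2.1) hold and let $0<\rho<r$. For all sufficiently large $N$, Problem $(\mathrm{OC})_{N,\rho}$ has a global solution, and every global solution $(x_h^*,u_h^*)$ satisfies $J_N(u_h^*)\le J_N(u^*)$.*

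*Proof* We have $P_Nv\to v$ in $L^1$ for continuous $v$, and hence for all integrable $v$, because $\|P_Nv\|_1\le\|v\|_1$. Thus $\hat u=P_Nu^*$ tends to $u^*$ in $L^1$, and $\|y_{\hat u}-x^*\|_\infty\to0$ by (2.3) and (3.3). So $(y_{\hat u},\hat u)$ is feasible for large $N$. The feasible set is compact and the cost is continuous, so a solution exists. By Lemma 2 every solution satisfies $J_N(u_h^*)\le J_N(\hat u)=J_N(u^*)$. □

By (3.3) the error $J-J_N$ is of order $h$. The key point is that the errors at nearby controls almost cancel.

**Lemma 4** *Let (2.1) hold. Then for all $N$ and all $u\in\mathscr U$,*

$$|(J-J_N)(u)-(J-J_N)(u^*)|\le ch\,\|u-u^*\|_1.\tag{4.1}$$

*Proof* Let $\varphi(p,t)$ stand either for $g$, with $p=(x,u)\in\mathbb R^n\times U$, or for $f$, with $p=x$. We have $\varphi(p,t)-\varphi(p^*,t)=M(p-p^*)$, where $M=\int_0^1\varphi_p(p^*+\theta(p-p^*),t)\,\mathrm d\theta$, and likewise $\varphi(q,s)-\varphi(q^*,s)=\tilde M(q-q^*)$. The difference of these expressions is $\tilde M(p-p^*-q+q^*)+(M-\tilde M)(p-p^*)$. Hence (2.2) gives

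$$\begin{aligned}&|\varphi(p,t)-\varphi(p^*,t)-\varphi(q,s)+\varphi(q^*,s)|\\&\qquad\le c\,|p-p^*-q+q^*|+c\,\big(|p-q|+|p^*-q^*|+|t-s|\big)\,|p-p^*|.\end{aligned}\tag{4.2}$$

Put $v=u-u^*$, $d=x_u-x^*$ and $w=d-(y_u-y_{u^*})$. We apply (4.2) to $g$ with $s=\tau(t)$ and

$$p=(x_u(t),u(t)),\quad p^*=(x^*(t),u^*(t)),\quad q=(y_u(s),u(t)),\quad q^*=(y_{u^*}(s),u^*(t)).$$

The left hand side is $|\dot w(t)|$. The controls cancel in $p-p^*-q+q^*=(w(s)+d(t)-d(s),0)$, and the sum in parentheses in (4.2) is at most $ch$ by (3.3). Therefore

$$|\dot w(t)|\le c\,|w(\tau(t))|+c\,|d(t)-d(\tau(t))|+ch\,\big(|d(t)|+|v(t)|\big).$$

Moreover,

$$\int_I|d(t)-d(\tau(t))|\,\mathrm dt\le\sum_{j=0}^{N-1}h\int_{t_j}^{t_{j+1}}|\dot d(t)|\,\mathrm dt\le h\,\|d\|_{1,1},$$

and $\|d\|_{1,1}\le c\|v\|_1$ by (2.3). Since $w(t_0)=0$, Lemma 1 gives $\|w\|_{1,1}\le ch\|v\|_1$.

Finally we apply (4.2) to $f$ at the terminal values of $x_u$, $x^*$, $y_u$, $y_{u^*}$. By (3.3), the left hand side of (4.1) is at most $c|w(t_f)|+ch|d(t_f)|\le ch\|v\|_1$. □

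We use the following growth condition:

**(4.3)** There are $\alpha>0$, $\kappa\ge2$ and $\delta\in\,]0,r[$ such that $f(x(t_f))-f(x^*(t_f))\ge\alpha\|u-u^*\|_1^\kappa$ for all $(x,u)\in\mathscr F$ with $\|x-x^*\|_\infty\le r$ and $\|u-u^*\|_1\le\delta$.

**Theorem 1** *Let (2.1) and (4.3) hold and let $0<\rho\le\delta$. For all sufficiently large $N$, Problem $(\mathrm{OC})_{N,\rho}$ has a global solution, and every global solution $(x_h^*,u_h^*)$ satisfies*

$$\|u_h^*-u^*\|_1+\|x_h^*-x^*\|_{1,1}\le c\,h^{1/(\kappa-1)},$$

*where $c$ depends neither on $N$ nor on the solution.*

*Proof* Existence is part of Lemma 3. Write $u=u_h^*$, so that $x_h^*=y_u$. We have $\|u-u^*\|_1\le\delta$, and (3.3) gives $\|x_u-x^*\|_\infty\le\rho+ch\le r$ for large $N$. Applying (4.3), Lemma 3 and Lemma 4 in turn, we get

$$\alpha\|u-u^*\|_1^\kappa\le J(u)-J(u^*)\le(J-J_N)(u)-(J-J_N)(u^*)\le ch\,\|u-u^*\|_1 .$$

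This proves the estimate for the control. By (3.3) and (2.3) we have $\|x_h^*-x^*\|_{1,1}\le ch+c\|u-u^*\|_1$, and $h\le ch^{1/(\kappa-1)}$ because $\kappa\ge2$. □

**Theorem 2** *In the situation of Theorem 1, the associated adjoint functions satisfy*

$$\|\lambda_h^*-\lambda^*\|_{1,1}\le c\,h^{1/(\kappa-1)},$$

*where $c$ depends neither on $N$ nor on the solution.*

*Proof* Let $\mu=\lambda_h^*-\lambda^*$. For $t\in\,]t_j,t_{j+1}[$ put $A_h(t)=g_x(x_h^*(t_j),u_h^*(t),t_j)$. Subtracting (2.4) from (3.1) gives

$$-\dot\mu(t)=A_h(t)^{\mathsf T}\mu(t_{j+1})+A_h(t)^{\mathsf T}\big(\lambda^*(t_{j+1})-\lambda^*(t)\big)+\big(A_h(t)-A(t)\big)^{\mathsf T}\lambda^*(t).$$

By (2.2) and the Lipschitz continuity of $x^*$ and $\lambda^*$,

$$|\dot\mu(t)|\le c\,|\mu(t_{j+1})|+c\,\big(h+\|x_h^*-x^*\|_\infty+|u_h^*(t)-u^*(t)|\big),$$

and $|\mu(t_f)|\le c\|x_h^*-x^*\|_\infty$. The second part of Lemma 1 and Theorem 1 complete the proof. □

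*Remark 1* Since $\mathscr U$ is bounded in $L^1$, growth of an order $\kappa\in[1,2[$ implies growth of order 2. Condition (4.8) of [2] thus implies (4.3), with exponent $\max\{\kappa,2\}$, for any $0<\delta<r<\bar\varepsilon$. Hence Theorems 1 and 2 contain [2, Theorems 1 and 2], with a better exponent. They also show that the constraints involving $\rho$ are inactive for large $N$, so that $(x_h^*,u_h^*)$ is a local minimizer of the discrete problem without these constraints. This fact was not needed in the proofs. ♢

## 5 Error estimates under second-order conditions

In addition to (2.1) we now assume:

**(5.1)** The functions $f$, $g^{(1)}$, $g^{(2)}$ have second derivatives w.r.t. $x$ which are Lipschitz continuous on $\mathscr B$, resp. $\mathscr B\times I$.

After the modification made in Sect. 2, these derivatives are bounded and globally Lipschitz continuous. Let $\mathscr H(x,u,\lambda,t)=\lambda^{\mathsf T}g(x,u,t)$ be the Hamiltonian, and let $\mathscr H^*_{xx}$, $\mathscr H^*_{xu}$ be its second derivatives along $(x^*(t),u^*(t),\lambda^*(t),t)$. We define

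$$Q(z,v)=z(t_f)^{\mathsf T}f_{xx}(x^*(t_f))\,z(t_f)+\int_I\big(z^{\mathsf T}\mathscr H^*_{xx}z+2z^{\mathsf T}\mathscr H^*_{xu}v\big)\,\mathrm dt,$$

and denote by $z_v$ the solution of $\dot z=Az+Bv$, $z(t_0)=0$. The second-order conditions of [2] require numbers $\bar\alpha>\beta>0$ such that, for all $v\in\mathscr U-u^*$,

$$\int_I\sigma^{*\mathsf T}v\,\mathrm dt\ge\bar\alpha\,\|v\|_1^2,\tag{5.2}$$

$$Q(z_v,v)\ge-\beta\,\|v\|_1^2.\tag{5.3}$$

We only need the following consequence, which holds with $\gamma=\bar\alpha-\beta/2$:

**(5.4)** There is $\gamma>0$ such that $\int_I\sigma^{*\mathsf T}v\,\mathrm dt+\frac12Q(z_v,v)\ge\gamma\|v\|_1^2$ for all $v\in\mathscr U-u^*$.

This is the sufficient optimality condition of Osmolovskii and Veliov [12]. Their condition for subregularity is the stronger one without the factor $\frac12$ (see [5, Sect. 4]). The next result is therefore essentially known (compare also [2, Theorem 3]). We give a direct proof.

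**Theorem 3** *Let (2.1), (5.1) and (5.4) hold. Then (4.3) holds with $\kappa=2$, $\alpha=\gamma/2$ and some $\delta\in\,]0,r[$.*

*Proof* Let $u\in\mathscr U$, $v=u-u^*$, $d=x_u-x^*$ and $\varepsilon=\|v\|_1$. By (2.3) we have $\|d\|_\infty\le c\varepsilon$. By (1.1), $\dot d=Ad+Bv+R$ with

$$R=\big[g(x_u,u^*,t)-g(x^*,u^*,t)-Ad\big]+\big[g^{(2)}(x_u,t)-g^{(2)}(x^*,t)\big]v .$$

Taylor's formula w.r.t. $x$ gives, a.e. on $I$,

$$|R|\le c\,\big(|d|^2+|d||v|\big),\qquad\lambda^{*\mathsf T}R=\tfrac12d^{\mathsf T}\mathscr H^*_{xx}d+d^{\mathsf T}\mathscr H^*_{xu}v+O\big(|d|^3+|d|^2|v|\big).\tag{5.5}$$

By (2.4) the derivative of $\lambda^{*\mathsf T}d$ is $\sigma^{*\mathsf T}v+\lambda^{*\mathsf T}R$. Since $d(t_0)=0$, it follows that

$$f_x(x^*(t_f))\,d(t_f)=\int_I\big(\sigma^{*\mathsf T}v+\lambda^{*\mathsf T}R\big)\,\mathrm dt .$$

We insert this into the second-order expansion of $f$ at $x^*(t_f)$ and use (5.5) to obtain

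$$J(u)-J(u^*)=\int_I\sigma^{*\mathsf T}v\,\mathrm dt+\tfrac12Q(d,v)+O(\varepsilon^3).\tag{5.6}$$

It remains to replace $d$ by $z_v$. The difference $e=d-z_v$ solves $\dot e=Ae+R$, $e(t_0)=0$. Lemma 1 and (5.5) give $\|z_v\|_\infty\le c\varepsilon$ and $\|e\|_\infty\le c\|R\|_1\le c\varepsilon^2$. Hence

$$|Q(d,v)-Q(z_v,v)|\le c\,\|e\|_\infty\big(\|d\|_\infty+\|z_v\|_\infty+\|v\|_1\big)\le c\,\varepsilon^3 .$$

Now (5.6) and (5.4) yield $J(u)-J(u^*)\ge\gamma\varepsilon^2-c\varepsilon^3$. Any $\delta\in\,]0,r[$ with $c\delta\le\gamma/2$ has the required property. □

The main theorem follows.

**Theorem 4** *Let (2.1) and (5.1) hold. Suppose that (5.2) and (5.3) are satisfied with $\bar\alpha>\beta>0$, or, more generally, that (5.4) is satisfied. Then there is $\delta>0$ with the following property. For each $0<\rho\le\delta$ and all sufficiently large $N$, Problem $(\mathrm{OC})_{N,\rho}$ has a global solution, and every global solution $(x_h^*,u_h^*)$ with its adjoint function $\lambda_h^*$ satisfies*

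$$\|u_h^*-u^*\|_1\le ch,\qquad\|x_h^*-x^*\|_{1,1}\le ch,\qquad\|\lambda_h^*-\lambda^*\|_{1,1}\le ch,$$

*where $c$ depends neither on $N$ nor on the solution.*

*Proof* By Theorem 3, Theorems 1 and 2 apply with $\kappa=2$. □

*Remark 2* Theorem 4 contains [2, Theorem 4]. The assumptions (2.3)–(2.5) of [2], which remain in force in Sect. 5 of that paper, are our (2.1). Its assumptions (5.1), (5.2) are our (5.1), and its conditions (5.7), (5.8) are our (5.2), (5.3). Local optimality and bounded variation of $u^*$ need not be assumed. The bound $\delta_2$ for $\rho$ in [2] is a sufficiently small radius on which quadratic growth is established. Our $\delta$ plays the same role, and any $\delta$ for which (4.3) holds with $\kappa=2$ may be used. ♢

## 6 An example

The following problem, whose discretization can be solved by hand, shows that the exponent in Theorem 1 cannot be improved in general.

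*Example 1* On $I=[0,1]$ we minimize $x_2(1)$ subject to

$$\dot x_1=-2(1-t),\qquad\dot x_2=x_1u,\qquad x(0)=(1,0)^{\mathsf T},\qquad 0\le u\le1 .$$

Here $J(u)=\int_0^1(1-t)^2u(t)\,\mathrm dt\ge\frac13\|u\|_1^3$, so (4.3) holds with $u^*=0$ and $\kappa=3$. For $u\in\mathscr U_N$, Euler's method gives

$$J_N(u)=h\sum_{j=0}^{N-1}\big((1-t_j)^2-ht_j\big)\,u(t_j).$$

The minimizers of $J_N$ equal 1 where the coefficient is negative and 0 where it is positive. Hence $\|u_h^*-u^*\|_1=h^{1/2}+O(h)$. For large $N$ they satisfy the constraints involving $\rho$, and so they are the solutions of $(\mathrm{OC})_{N,\rho}$. The order is exactly $1/(\kappa-1)$. ♢

## 7 Conclusions

For problems of the form (OC) satisfying (2.1), local quadratic growth of the cost in $L^1$ is enough for first-order convergence of the localized Euler minimizers. Second derivatives and second-order conditions serve only to verify this growth.

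Like the theorem of [2], our results concern global solutions of $(\mathrm{OC})_{N,\rho}$ and do not assert their uniqueness. The argument compares cost values and so does not cover arbitrary solutions of the discrete optimality system. For these, the subregularity results of [6,12] remain the appropriate tool.
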